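# Complexity Analysis of the Lasso Path with Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy method for the Lasso is often stopped once more than $k$ of the $p$ variables are active. We prove that, for fixed $k$, its worst-case number of steps is then $\Theta(p^{k-1})$: the path can visit *every* support of size less than $k$ without ever using more than $k$ variables. For the positive Lasso we obtain the exact worst case, $2\sum_{j<k}\binom{p-1}{j}$ segments. We then ask whether normalizing the columns helps. It saves a factor of order $p$ when $k$ is $2$ or $3$, but the worst case remains $\Theta(p^{k-1})$ for every $k\ge4$.

## 1. Introduction

When many predictors are available, one usually looks for a model that uses few of them. The Lasso (Tibshirani, 1996) produces such models with an $\ell_1$-penalty. Its solution is piecewise linear in the penalty parameter, and the homotopy method computes the pieces one after the other, starting from the empty model (Osborne et al., 2000; Efron et al., 2004). Much of its appeal is that it avoids a search over all small subsets of variables.

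Mairal and Yu (2012) proved that the full path has $(3^p+1)/2$ segments in the worst case, following an exponential bound of Gärtner et al. (2012) for support vector machines. Their example can be written with polynomially many bits (Sharma, 2026), whereas random perturbations of the design make the path polynomially short (Li and Singer, 2018). A user who wants at most $k$ variables, however, computes only the beginning of the path. For incoherent designs and sufficiently sparse noiseless signals, this takes $k$ steps (Donoho and Tsaig, 2008).

We study how far the bound of Mairal and Yu improves under this stopping rule, for arbitrary designs. Their example exceeds $k$ active variables within $3^{k+1}$ steps, whatever $p$ is. It thus leaves room for a bound of the form $f(k)\,p^{O(1)}$. Forcing sparsity with a design of rank $k$ does not reveal the worst case either. Sign patterns correspond to faces of a polytope (see Sepehri and Harris, 2015), so the upper bound theorem (McMullen, 1970) limits such designs to $O(p^{\lfloor k/2\rfloor})$ segments.

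Our first result is that the correct exponent is $k-1$. We construct a path that performs an exhaustive search over the supports of size less than $k$ while remaining $k$-sparse. The construction is exactly optimal for the positive Lasso, whose path also describes long-only efficient portfolios (Schmelzer and Hastie, 2026).

Our second result concerns columns of unit norm, the usual convention in practice. Dragović and Gajić (2024) showed that normalization excludes some sign patterns and lowers the bound for the full path. We determine its effect on the stopped path: for $k=2,3,4,5,\dots$, the exponents $1,2,3,4,\dots$ become $0,1,3,4,\dots$.

Several ideas have precedents. Repeated folding is a standard way to create many linear pieces (see Telgarsky, 2016). Geometrically decaying weights turn an energy minimization into a feedforward computation in Xie and Seung (2003). Gärtner et al. (2012) also separate scales, and their planar example is an analogue of our case $k=2$. Gray codes confined to a range of levels of the cube are studied by Gregor and Mütze (2018). Our main new ingredient is a folding scheme that counts its own active variables, without using additional ones.

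Section 2 collects the facts we need. Section 3 treats general designs, and Section 4 normalized ones.

## 2. Background on the Lasso

Let $y\in\mathbb R^n$ and $X=[x^1,\dots,x^p]\in\mathbb R^{n\times p}$, and write $[p]=\{1,\dots,p\}$. The Lasso solution $w^\star(\lambda)$ minimizes $\frac12\|y-Xw\|_2^2+\lambda\|w\|_1$. The *positive Lasso* adds the constraint $w\ge0$.

We follow the path in the time $t=1/\lambda$. The rescaled solution $u(t)=t\,w^\star(1/t)$, with $u(0)=0$, solves
$$\min_u\ \tfrac12\|ty-Xu\|_2^2+\|u\|_1 .$$
Define the residual $\theta=ty-Xu$ and the correlations $s=X^\top\theta$. The vector $u$ is optimal if and only if
$$|s_j|\le1\ \text{ for all } j,\qquad s_j=\operatorname{sign}(u_j)\ \text{ if } u_j\neq0. \tag{1}$$
For the positive Lasso, one requires $u\ge0$ and replaces $|s_j|\le1$ by $s_j\le1$. A variable is *tight* if its correlation bound holds with equality, and $J(t)$ is the set of tight variables.

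As in Mairal and Yu (2012), we consider problems whose tight columns are always linearly independent, and we call them *regular*. By their Lemmas 1 and 2, whose proofs carry over to the positive Lasso, $u$ is then unique, continuous and piecewise affine with finitely many pieces. The maximal pieces are the *segments*, and they meet at *kinks*. These are the same in $t$ as in $\lambda$. Since $s$ is continuous, $\operatorname{sign}(u)$ is constant inside each segment.

We use three standard facts. The quantity $\|u(t)\|_1/t$ is nondecreasing. The Lasso residual is the projection of $ty$ onto $\{\theta:\|X^\top\theta\|_\infty\le1\}$. Finally, the projection $\Pi$ onto a closed convex set satisfies
$$(z-z')^\top(\Pi z-\Pi z')\ge\|\Pi z-\Pi z'\|_2^2. \tag{2}$$

**Definition 1 (Stopped Path).** The *$k$-stopped path* consists of the segments, including the initial null one, that precede the first segment with more than $k$ nonzero coefficients. It is the whole path if there is no such segment. Its kinks are those separating two of its segments.

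Let $N(p,k)$ be the largest number of segments of a $k$-stopped Lasso path, over regular problems with $p$ variables and any $n$. Define $N^+(p,k)$ likewise for the positive Lasso, and $\bar N(p,k)$ for the Lasso with unit-norm columns. Throughout, $2\le k\le p$.

For a pattern $\eta\in\{-1,0,1\}^p$ with support $S$, we call $|S|$ its size and set
$$I_\eta=\{t\ge0:\ \operatorname{supp}u(t)\subseteq S,\ \ s_j(t)=\eta_j\text{ for all } j\in S\}.$$
For the positive Lasso, only patterns in $\{0,1\}^p$ are used. The first two parts of the next lemma adapt arguments of Mairal and Yu.

**Lemma 1 (Sign Patterns and Kinks).** *For a regular problem:*

1. *$I_\eta$ is a closed interval on which $u$ is affine, so any kink in $I_\eta$ is one of its endpoints.*
2. *If $\eta\ne0$, then $I_\eta$ or $I_{-\eta}$ is empty.*
3. *Every kink of the $k$-stopped path lies in some $I_\eta$ with size in $E=\{j: 0\le j\le k-1,\ j\equiv k-1 \bmod 2\}$.*

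*Proof.* Convex combinations of two triples $(t,u,s)$ with times in $I_\eta$ satisfy (1) and the conditions defining $I_\eta$. Uniqueness and continuity give the first claim.

If $t\in I_\eta$, then $G=X_S^\top X_S$ is invertible and $tX_S^\top y=\eta_S+Gu_S$. Hence
$$t\,\eta_S^\top G^{-1}X_S^\top y=\eta_S^\top G^{-1}\eta_S+\|u\|_1>0,$$
which cannot hold for both $\eta$ and $-\eta$.

Finally, let $S_0$ be the support at a kink $t$. The patterns of the two adjacent segments extend $\operatorname{sign}u(t)$, are supported in $J(t)$, and differ by the first claim. One of their supports therefore strictly contains $S_0$. Thus $|S_0|\le k-1$, and some $j\notin S_0$ is tight. Take $S=S_0$ or $S=S_0\cup\{j\}$, whichever has size in $E$, and $\eta_S=s_S(t)$. ∎

## 3. Worst-Case Complexity

The relevant number is
$$B(p,k)=2\sum_{j=0}^{k-1}\binom{p-1}{j}=2\sum_{j\in E}\binom pj ,$$
where the second equality follows from Pascal's rule.

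**Proposition 1 (Upper Bounds).** *We have $N(p,k)\le1+\sum_{j\in E}2^j\binom pj$ and $N^+(p,k)\le B(p,k)$.*

*Proof.* Each $I_\eta$ contains at most two kinks, and $I_0$ at most one. For $j\ge1$, at most $2^{j-1}\binom pj$ patterns of size $j$ have $I_\eta\neq\emptyset$. Lemma 1 gives the first bound.

For the positive Lasso, there are $B(p,k)/2$ patterns with size in $E$. It suffices to find one whose interval contains at most one kink. If $k$ is odd, take $\eta=0$.

If $k$ is even, take the pattern with support $\{i\}$, where $i$ minimizes $\mu_i=y^\top x^i$. Suppose its interval is $[t',t'']$ with $t'<t''<\infty$. There $u_i=(t\mu_i-1)/\|x^i\|_2^2$, so $\mu_i>0$ and $t'\ge1/\mu_i$. Extend this formula, and the resulting affine correlations, to all $t$. Each $s_j$ equals $\mu_j/\mu_i\ge1$ at $t=1/\mu_i$ and is at most $1$ at $t''$, so it is nonincreasing. The formula therefore remains optimal beyond $t''$, a contradiction. ∎

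For the lower bound, we first replace the Lasso by an object that is easier to program. A *network* is a list of functions of $\tau\in\mathbb R$ of the form
$$a_q(\tau)=b_q\tau+c_q+\sum_{i<q}m_{qi}\,[a_i(\tau)]_+,\qquad b_q>0,\quad q\in[p], \tag{3}$$
where $[a]_+=\max(a,0)$. Its active set is $A(\tau)=\{q:a_q(\tau)\ge0\}$.

We say that a Lasso path *displays* a set $S$ at time $t$ if $\operatorname{supp}u(t)=J(t)=S$. By continuity, it then displays $S$ in a neighborhood of $t$.

**Proposition 2 (From Networks to Lasso Paths).** *Consider a network with $|A(\tau)|\le k$ for all $\tau$, and points $\tau_1<\dots<\tau_K$ at which no $a_q$ vanishes. There are an invertible $X\in\mathbb R^{p\times p}$, a vector $y$, and times $0<t_1<\dots<t_K=T$ such that the Lasso path displays $A(\tau_i)$ at $t_i$. Moreover, on $[0,T]$, all correlations exceed $-1$ and $|J(t)|\le k$.*

In particular, the Lasso and positive Lasso paths coincide on $[0,T]$.

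*Proof.* **Shifting time.** Put $t=\tau+R$, $t_i=\tau_i+R$ and $\kappa_q=b_qR-c_q$. For large $R$, we have $t_1>0$, $\kappa_q>0$, and
$$a_q(t-R)>-2\kappa_q\quad\text{for } t\in[0,T]. \tag{4}$$
Indeed, below some $\tau_0\le\tau_1$ all the functions are negative, so that $a_q=b_qt-\kappa_q\ge-\kappa_q$. On $[\tau_0,\tau_K]$ they are bounded independently of $R$.

**The design.** Let $L$ be lower triangular with $L_{qq}=1$ and $L_{qi}=-m_{qi}$ for $i<q$. For $0<\delta\le1$, set
$$y_q=\delta^{q/2}b_q,\qquad X_{qi}=\frac{\delta^{q/2}L_{qi}}{\delta^i\kappa_i}.$$
Write the solution as $u_i=\delta^i\kappa_iv_i$, and let $r=tb-Lv$. Then
$$\kappa_is_i=r_i+\sum_{q>i}\delta^{q-i}L_{qi}r_q .$$
As $|s_i|\le1$, back substitution bounds $r$ uniformly in $t$ and $\delta$. Hence $\kappa_is_i=r_i+O(\delta)$. With $\hat a_q=v_q+\kappa_q(s_q-1)$, this reads
$$\hat a_q=b_q\tau+c_q+\sum_{i<q}m_{qi}v_i+O(\delta).$$

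**Passing to the limit.** Suppose $\hat a_q>-2\kappa_q$. Then (1) implies that $s_q>-1$, that $v_q=[\hat a_q]_+$, and that $q$ is tight exactly when $\hat a_q\ge0$. By (4) and induction on $q$, for small $\delta$ we obtain $\hat a_q=a_q+O(\delta)$ and $\hat a_q>-2\kappa_q$, uniformly on $[0,T]$.

The signs of $\hat a_q$ and $a_q$ therefore agree at each $t_i$. If $k<p$, the $(k+1)$-th largest of the $a_q$ is continuous and negative on a compact interval. The $(k+1)$-th largest of the $\hat a_q$ is then also negative for small $\delta$, which gives $|J(t)|\le k$. ∎

We now build the network. Let $\rho=1/(2p)$ and $\beta=p\rho^{-(k-2)}$. Starting from $a_1=\tau$ and $g_1=\beta$, define
$$a_{q+1}=g_q-M_q|a_q|,\qquad g_{q+1}=g_q-1-(1-\rho)M_q[a_q]_+ , \tag{5}$$
with constants $M_q>0$. Since $|a|=2[a]_+-a$, this has the form (3), with $b_{q+1}=M_qb_q$. The functions $g_q$ are only abbreviations and use no variables.

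**Proposition 3 (Adversarial Strategy).** *The constants $M_q$ can be chosen so that:*

1. *$|A(\tau)|\le k$ for all $\tau$, and $A(\tau)=\{1\}$ for large $\tau$;*
2. *the functions $a_1,\dots,a_p$ have $B(p,k)-1$ zeros in total, all distinct and all sign changes;*
3. *every $S\subseteq[p]$ with $|S|\le k-1$ equals $A(\tau)$ at some point that is not a zero.*

Two observations explain the recursion.

- When $M_q$ is large, variable $q+1$ is active only near the zeros of $a_q$ at which $g_q>0$. Each such zero creates two zeros of $a_{q+1}$, one where $q$ is active and one where it is not.
- At these new zeros, $g_{q+1}$ equals $\rho g_q-1$ and $g_q-1$, respectively. The order of magnitude of $g$ thus records the number of active variables. After $k-1$ multiplications by $\rho$, the subtraction makes $g$ negative, and the folding stops there.

*Proof.* Let $A_q(\tau)=\{i\le q:a_i(\tau)\ge0\}$. The *label* of a zero $\tau$ of $a_q$ is $A_{q-1}(\tau)$. The zero is *live* if its label has at most $k-2$ elements.

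**Induction hypothesis.** We maintain four properties.

- (H1) The functions $a_1,\dots,a_q$ have finitely many zeros, no two of them share a zero, and $|A_q|\le k$ everywhere.
- (H2) The labels of the zeros of $a_q$ are the sets $S\subseteq[q-1]$ with $|S\setminus\{q-1\}|\le k-2$, each occurring once.
- (H3) At a live zero of $a_q$ with label $S$, we have $|g_q-\beta\rho^{|S|}|<q$. At its other zeros, $g_q<0$.
- (H4) Every $S\subseteq[q]$ with $|S|\le k-1$ has a *witness*: a point where $A_q=S$ and none of $a_1,\dots,a_q$ vanishes.

They hold for $q=1$. Assume them for some $q<p$. By (H3), $g_q>p-q>0$ at live zeros.

**Choice of $M_q$.** Surround the zeros of $a_q$ by disjoint compact intervals. Take them small enough to contain no chosen witness and no zero of $a_1,\dots,a_{q-1}$, and for the strict inequalities of (H3) to hold throughout. On each interval, $a_q$ and $g_q$ are affine. As its zero is isolated, $a_q$ changes sign there.

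Outside the interiors of these intervals, $|a_q|\ge c$ for some $c>0$, since $a_q$ has finitely many affine pieces and no other zeros. Also $g_q\le\beta$ everywhere. Choose $M_q>\beta/c$. Then $a_{q+1}<0$ outside the interiors, and also on every interval whose zero is not live.

**The new zeros.** Consider the interval of a live zero with label $S$. The function $a_{q+1}$ is positive at that zero, affine on each side, and negative at both ends. It has exactly two zeros in the interval, both sign changes, with labels $S$ and $S\cup\{q\}$. This proves (H2). On the interval, $A_{q+1}\subseteq S\cup\{q,q+1\}$, which proves (H1).

At both new zeros, $M_q|a_q|=g_q$. Hence $g_{q+1}=g_q-1$ at the one labeled $S$, and $g_{q+1}=\rho g_q-1$ at the other. These values differ by less than $q+1$ from $\beta\rho^{|S|}$ and $\beta\rho^{|S|+1}$, respectively. A new zero fails to be live only if it is the second one and $|S|=k-2$. In that case $g_{q+1}<\rho(p+q)-1<0$. This proves (H3).

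The old witnesses remain valid. A set $S\cup\{q+1\}$ with $S\subseteq[q]$ and $|S|\le k-2$ has a witness next to the new zero labeled $S$. This proves (H4).

**Counting.** By (H2), the total number of zeros is
$$1+2\sum_{q=2}^p\sum_{j=0}^{k-2}\binom{q-2}{j}=1+2\sum_{j=0}^{k-2}\binom{p-1}{j+1}=B(p,k)-1 .$$
Finally, $a_2,\dots,a_p$ are negative outside a bounded set, so $A(\tau)=\{1\}$ for large $\tau$. ∎

Call a problem *$(p,k)$-exhaustive on $[0,T]$* if it has the following properties:

- $X\in\mathbb R^{p\times p}$ is invertible;
- on $[0,T]$, all correlations exceed $-1$ and $|J(t)|\le k$;
- the path displays every set of size at most $k-1$ during $[0,T]$, and it displays a singleton at $T$.

**Theorem 1 (Worst-Case Complexity of the Stopped Path).** *For all $2\le k\le p$, a $(p,k)$-exhaustive problem exists, and*
$$N^+(p,k)=B(p,k),\qquad B(p,k)\le N(p,k)\le1+2^{k-2}B(p,k).$$
*In particular, $N(p,k)=\Theta(p^{k-1})$ for fixed $k$.*

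*Proof.* The zeros in Proposition 3 cut the line into $B(p,k)$ open intervals. The set $A$ is constant on each, and differs between consecutive ones. Choose one point in each interval and apply Proposition 2. The resulting problem is exhaustive, and the times $t_i$ lie in distinct segments of its $k$-stopped path, for both the Lasso and the positive Lasso. The upper bounds follow from Proposition 1. ∎

One more column removes the need to stop at all.

**Corollary 1 (An Entirely Sparse Path).** *There is a regular Lasso problem with $p+1$ variables whose path has at least $B(p,k)$ segments, although $y$ is a multiple of one column and every solution has at most $k$ nonzero coefficients.*

*Proof.* Take the problem above, which displays $\{1\}$ at $T$, and let $W=y^\top\theta(T)$. We have $TW=\|\theta(T)\|_2^2+\|u(T)\|_1>0$.

The vector $y$ is not parallel to $x^1$. Otherwise $\theta(T)=t'y$ for some $t'>0$, so $u(t')=0$ and $s_1(t')=1$. By Lemma 1, no other variable would be active before $T$, which is false.

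Add the column $x^{p+1}=y/W$. For $t\le T$, inequality (2) shows that its correlation with $\theta(t)$ lies in $[0,1]$, and equals $1$ only if $\theta(t)=\theta(T)$. The old solution thus remains optimal. For $t\ge T$, keeping $u(T)$ and setting $u_{p+1}=(t-T)W$ leaves the residual at $\theta(T)$, so this vector is optimal. Whenever the new column is tight, the tight columns are $x^1$ and $x^{p+1}$, which are independent. ∎

### 3.1. A Small Example

For $p=4$ and $k=3$, we have $\rho=1/8$ and $\beta=32$. As $\tau$ increases, the sets $A_q$ run through the following lists.

| $q$ | successive active sets |
|---|---|
| 1 | ∅, 1 |
| 2 | ∅, 2, 12, 1 |
| 3 | ∅, 3, 23, 2, 12, 123, 13, 1 |
| 4 | ∅, 4, 34, 3, 23, 234, 24, 2, 12, 123, 13, 134, 14, 1 |

Variable 4 is inserted around each zero of $a_3$ except the one between 12 and 123, where $g_3\approx 3/8-1<0$. The last list has $B(4,3)=14$ entries and contains all singletons and all pairs.

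## 4. Normalized Designs

The columns in Proposition 2 have very different norms, so one may suspect that Theorem 1 is an effect of scaling. For the two smallest values of $k$, this is correct. The first step below is essentially the observation of Dragović and Gajić (2024) that a normalized path runs along only one coordinate axis.

**Proposition 4 (Upper Bounds for Unit-Norm Columns).** *We have $\bar N(p,2)\le3$ and $\bar N(p,3)\le8p+1$.*

*Proof.* We identify a sign pattern with its set of signed columns $\pm x^j$.

**Supports of size at most one.** Suppose the pattern at time $t$ is $\{a\}$, with coefficient $\alpha>0$. Every other signed column $c$ differs from $a$ by regularity, so
$$t\,y^\top c\le1+\alpha\,a^\top c<1+\alpha=t\,y^\top a .$$
Thus $a$ is the unique first variable to enter, and its interval in Lemma 1 starts at the first kink. At most two kinks therefore have support of size at most one, and they precede all others. Kinks of the $k$-stopped path have support of size at most $k-1$, which settles $k=2$.

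**Exchanging one variable.** For $k=3$, all remaining kinks have support of size two. Suppose two consecutive ones, $t<t'$, have different patterns. These are $\{a,b\}$ and $\{a,c\}$, and the segment between them has pattern $\{a,b,c\}$. We claim that $y^\top c<y^\top b$.

Along this segment, let $\sigma=1/\|w^\star\|_1$ and $z=\sigma Xw^\star$. The vector $\sigma y-z$ has equal inner products with $a$, $b$ and $c$. Hence $z$ is the projection of $\sigma y$ onto the affine plane through these points, and is an affine function of $\sigma$.

The barycentric coordinate of $z$ on $b$ is positive at $t$ and zero at $t'$, while $\sigma$ is positive and nonincreasing in time. Extrapolated to $\sigma=0$, this coordinate is therefore negative. Since $a,b,c$ have equal norms, the projection of the origin is the circumcenter of the triangle. The circumcenter thus lies across the side $ac$ from $b$, so the angle at $b$ is obtuse. Consequently,
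$$a^\top(b-c)>b^\top(b-c)>0 .$$
At time $t$, the point $z$ is a convex combination of $a$ and $b$. Hence $\sigma y^\top(b-c)=z^\top(b-c)>0$, as claimed.

**Counting.** Give each signed column $a$ a rank, equal to the number of signed columns $c$ with $y^\top c>y^\top a$. The sum of the two ranks lies between $0$ and $4p-2$, and increases at each exchange. At most $4p-1$ pairs occur, each at no more than two kinks. There are thus at most $8p$ kinks. ∎

For lower bounds, we need two transformations of an exhaustive problem. The first is a stereographic projection. It normalizes the columns at the price of one additional active variable. Multiplying a design by a constant only rescales the path, so we may assume that its columns have norm at least one.

**Lemma 2 (Lifting to the Sphere).** *Let $(D,e)$ be exhaustive on $[0,T]$, with columns $d^1,\dots,d^m$ of norm at least one, solution $u^D$ and correlations $s^D$. Set*
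$$c_j=\frac{\|d^j\|_2^2-1}{\|d^j\|_2^2+1},\qquad \bar d^j=\begin{bmatrix}(1-c_j)d^j\\c_j\end{bmatrix},\qquad \bar d^0=\begin{bmatrix}0\\1\end{bmatrix},\qquad \bar e=\begin{bmatrix}e\\H\end{bmatrix}.$$
*The columns $\bar d^0,\dots,\bar d^m$ are independent and have unit norm. For large $H$, the solution and correlations of the lifted problem on $[0,T]$ are*
$$\bar u_j=\frac{u_j^D}{1-c_j},\qquad \bar u_0=[tH-1]_+-\sum_{j=1}^m c_j\bar u_j,$$
$$\bar s_0=\min(tH,1),\qquad \bar s_j=(1-c_j)s_j^D+c_j\bar s_0 .$$
*All correlations exceed $-1$, and $j\in[m]$ is tight exactly when it is tight for $(D,e)$.*

*Proof.* The norms and correlations follow by substitution, and independence follows from that of the $d^j$. Before the first kink of $(D,e)$, we have $u^D=0$ and $s_j^D<1$. From that kink up to $T$, a large $H$ ensures $\bar s_0=1$ and $\bar u_0>0$. Since $0\le c_j<1$, conditions (1) and the remaining claims follow. ∎

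Lemma 2 gives $\bar N(p,k)=\Omega(p^{k-2})$ for $k\ge3$. To gain another factor $p$, we will split $\bar d^0$ into many nearby columns. They share a prescribed total weight, so their coefficients are determined by a projection onto a simplex.

For an invertible $X\in\mathbb R^{q\times q}$, let $\pi(z)$ be the barycentric coordinates of the projection of $z$ onto the convex hull of its columns. Put
$$V(z)=\operatorname*{arg\,max}_{i\in[q]}\ (z-X\pi(z))^\top x^i .$$
A probability vector $\pi$ equals $\pi(z)$ exactly when it is supported on maximizers of $(z-X\pi)^\top x^i$. The map $\pi$ is continuous, so the condition $i\in V(z)$ is closed in $z$.

**Lemma 3 (Projecting a Line onto a Simplex).** *Let $(X,y)$ be $(q,k')$-exhaustive.*

1. *We have $|V(\sigma y)|\le k'$ for all $\sigma\in\mathbb R$. For each nonempty $S$ with $|S|<k'$, some $\sigma_S$ satisfies $\operatorname{supp}\pi(\sigma_Sy)=V(\sigma_Sy)=S$.*
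2. *There are indices $f,\ell$ and a vector $\nu$ with the following property. If $C\subset\mathbb R\times[0,\infty)$ is compact and avoids $(0,0)$, then for large $\Lambda$,*
$$V(\Lambda y)=\{f\},\qquad V\big(\Lambda(\alpha y+\gamma\nu)\big)\subseteq\{f,\ell\}\quad\text{for all }(\alpha,\gamma)\in C .$$

*Proof.* After the first kink and up to $T$, let $\sigma(t)=t/\|u(t)\|_1$. Conditions (1) give $\pi(\sigma y)=u/\|u\|_1$ and $V(\sigma y)=J(t)$. The function $\sigma$ is continuous and nonincreasing, with range $[\sigma(T),\infty)$. This proves the first claim, except for $\sigma<\sigma(T)$.

Let $\{\ell\}$ be displayed at $T$. Every $x^i$ is the projection of some $\sigma y$ with $\sigma\ge\sigma(T)$. By (2), the numbers $y^\top x^i$ are distinct and the smallest is $y^\top x^\ell$. The inequalities $(\sigma y-x^\ell)^\top(x^i-x^\ell)<0$, for $i\ne\ell$, therefore persist when $\sigma<\sigma(T)$. For these values, $V(\sigma y)=\{\ell\}$.

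Let $f$ maximize $y^\top x^i$, and let $c>0$ be the smallest gap between these numbers. Choose $\nu$ with $\nu^\top x^i=0$ for $i\in\{f,\ell\}$ and $\nu^\top x^i=-1$ otherwise. For $i\notin\{f,\ell\}$,
$$\max_{j\in\{f,\ell\}}(\alpha y+\gamma\nu)^\top(x^j-x^i)\ge c|\alpha|+\gamma .$$
The right side is bounded away from zero on $C$, while $X\pi(z)$ is bounded. A large $\Lambda$ thus excludes $i$ from $V$. The same comparison gives $V(\Lambda y)=\{f\}$. ∎

**Proposition 5 (Adversarial Strategy for Unit-Norm Columns).** *For $k\ge4$, $m\ge2$ and $q\ge k-1$,*
$$\bar N(m+q,k)\ge\frac m5\binom q{k-2}.$$

The construction couples two problems.

- A *driver* with $m$ variables has at most two active variables at a time. It moves a point $z$ in the half-plane of Lemma 3.
- A *cluster* of $q$ nearby columns projects $z$ onto a simplex. While a single driver variable is active, $z$ can cross the origin along the line $\mathbb Ry$, and the cluster performs its exhaustive search.
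- Between two crossings, $z$ returns by a detour far from the origin. This needs two driver variables and two cluster variables, which is where $k\ge4$ enters.

*Proof.* Let $(D,e)$ be $(m,2)$-exhaustive on $[0,T]$, with columns of norm at least one. Write $w^D=u^D/t$, let $J^D$ be its tight set, and let $2t_*$ be its first kink. Let $(X,y)$ be $(q,k-1)$-exhaustive, with the notation of Lemma 3.

**The target curve.** Join two driver variables if they are simultaneously nonzero at some time in $[0,T]$. By Proposition 1, this graph has at most $2m$ edges. A graph of average degree at most four has an independent set containing at least a fifth of its vertices (Turán's theorem). Let $I$ be such a set.

For $j\in I$, choose a time $t_j<T$ at which the driver displays $\{j\}$. On $[t_*,T]$, define
$$\alpha(t)=1-\sum_{j\in I}\frac{w^D_j(t)}{w^D_j(t_j)},\qquad \gamma(t)=\sum_{j\notin I}w^D_j(t),\qquad z^*(t)=\Lambda\big(\alpha(t)y+\gamma(t)\nu\big).$$
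If $\alpha=\gamma=0$, the driver's support is $\{j\}$ for some $j\in I$, and $w_j^D(t)=w_j^D(t_j)$. With this support, $w_j^D=(e^\top d^j-1/t)/\|d^j\|_2^2$ is strictly increasing, so $t=t_j$.

Choose an open interval around each $t_j$ on which the driver displays $\{j\}$. There $\gamma=0$, and $\alpha$ decreases strictly through zero. Outside these intervals, $(\alpha,\gamma)$ stays in a compact set avoiding the origin.

Fix $\Lambda$ large enough for Lemma 3, and for $z^*$ to pass through all the points $\sigma_Sy$ within each interval. Then
$$|J^D(t)|+|V(z^*(t))|\le k\qquad\text{on }[t_*,T],$$
because the sum is at most $1+(k-1)$ inside the intervals and at most $2+2$ outside.

By compactness, there is an $\varepsilon>0$ such that, for $t\in[t_*,T]$ and $\|z-z^*(t)\|_2\le\varepsilon$,
$$\#\{j\in[m]:(1-c_j)s^D_j(t)+c_j\ge1-\varepsilon\}+|V(z)|\le k. \tag{6}$$
Indeed, a sequence of violations with $\varepsilon\to0$ would have a convergent subsequence with fixed index sets, and its limit would contradict the previous bound. We also take $\varepsilon$ small enough that $\operatorname{supp}\pi(z)=V(z)=S$ within distance $\varepsilon$ of each $\sigma_Sy$.

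**The design.** Choose $o$ with $2o^\top x^i=\|x^i\|_2^2$ for all $i$, so that $\|x^i-o\|_2=\|o\|_2$. Lift the driver by Lemma 2. As $H\to\infty$, the ratio $tH/\bar u_0$ tends to $1$ uniformly on $[t_*,T]$. Fix $H>1/t_*$ large enough that $\bar u_0>0$ on this interval and
$$\bar z(t)=o+\frac{tH}{\bar u_0(t)}\big(z^*(t)-o\big)$$
is within $\varepsilon/2$ of $z^*(t)$. Set
$$h^j=H\Lambda(1-c_j)\times\begin{cases}-y/w_j^D(t_j)&\text{if }j\in I,\\ \nu&\text{if }j\notin I.\end{cases}$$
For small $\delta>0$, the driver columns, the cluster columns and the response are
$$\frac1{\omega_j}\begin{bmatrix}\bar d^j\\-\delta h^j\end{bmatrix}\ (j\in[m]),\qquad \frac1{\omega_0}\begin{bmatrix}\bar d^0\\ \delta(x^i-o)\end{bmatrix}\ (i\in[q]),\qquad \begin{bmatrix}\bar e\\ \delta H(\Lambda y-o)\end{bmatrix}.$$
Here the factors $\omega_j=1+O(\delta^2)$ normalize the columns. By the choice of $o$, one factor $\omega_0$ serves the whole cluster. The columns are independent, because the $\bar d^j$ are independent and $X$ is invertible.

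**Behavior of the driver.** Consider the positive Lasso solution. Denote its driver coefficients by $\omega_ju_j$ and its cluster coefficients by $\omega_0v_i$. Put $U=\sum_iv_i$ and
$$\bar\theta=t\bar e-\sum_ju_j\bar d^j-U\bar d^0,\qquad \phi=tH(\Lambda y-o)+\sum_ju_jh^j-\sum_iv_i(x^i-o).$$
The optimality conditions are
$$\bar\theta^\top\bar d^j-\delta^2\phi^\top h^j\le\omega_j,\qquad \bar\theta^\top\bar d^0+\delta^2\phi^\top(x^i-o)\le\omega_0, \tag{7}$$
with equality for positive coefficients.

Comparing the objective with its value at zero bounds $(u,v)$ uniformly for $t\le T$ and $\delta\le1$. By (7), every limit point of $(t,u,U)$ as $\delta\to0$ satisfies the optimality conditions of the lifted driver. Its solution is unique and continuous, so $(u,U)\to(\bar u,\bar u_0)$ uniformly on $[0,T]$. The correlations converge as well. For small $\delta$ they all exceed $-1$, so this solution also solves the Lasso.

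**Behavior of the cluster.** By (7), tight cluster variables maximize $\phi^\top x^i$. If $U>0$, all maximizers are tight, and
$$\frac\phi U=z-X\frac vU,\qquad\text{where}\quad z=o+\frac1U\Big(tH(\Lambda y-o)+\sum_ju_jh^j\Big).$$
Hence $v/U=\pi(z)$, and the tight cluster variables are exactly $V(z)$.

On $[t_*,T]$, the definition of $h^j$ gives $z\to\bar z$ uniformly. For small $\delta$, the point $z$ is therefore within $\varepsilon$ of $z^*$, and every tight driver variable is counted in (6). At most $k$ variables are tight. Moreover, for each $j\in I$ and each $S\subseteq[q]$ of size $k-2$, the path displays driver variable $j$ together with the cluster set $S$.

**The beginning of the path.** It remains to treat $[0,t_*]$. There $\bar s_j<1$ for $j\in[m]$, so no driver variable is tight for small $\delta$, and $u=0$. For $i\ne f$,
$$(\Lambda y-x^f)^\top(x^i-x^f)<0\qquad\text{and}\qquad(x^f-o)^\top(x^i-x^f)<0 .$$
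The first inequality holds because $V(\Lambda y)=\{f\}$, and the second because the $x^i$ lie on a sphere centered at $o$. Adding them gives
$$(\Lambda y-o)^\top(x^i-x^f)<0. \tag{8}$$
If $U=0$, then $\phi=tH(\Lambda y-o)$, and only $f$ can be tight. If $U>0$, then (7) gives $tH-U=1+O(\delta^2)>0$. Thus $z=\Lambda y+\kappa(\Lambda y-o)$ with $\kappa>0$, and (8) yields $V(z)=\{f\}$.

The $k$-stopped path therefore covers $[0,T]$, and has at least $|I|\binom q{k-2}$ segments. ∎

**Theorem 2 (Worst-Case Complexity for Normalized Designs).** *For fixed $k$ and $p\to\infty$,*
$$\bar N(p,k)=\begin{cases}\Theta(1)&\text{if }k=2,\\ \Theta(p)&\text{if }k=3,\\ \Theta(p^{k-1})&\text{if }k\ge4.\end{cases}$$
*The same holds if the columns and the response must all be centered and normalized.*

*Proof.* The upper bounds are Propositions 1 and 4. For $k=3$, apply Lemma 2 to a $(p-1,2)$-exhaustive problem. For $k\ge4$, apply Proposition 5 with $q=\lfloor p/2\rfloor$ and $m=p-q$.

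To center the data, map $\mathbb R^n$ by a linear isometry onto the zero-sum hyperplane of $\mathbb R^{n+1}$, which leaves the path unchanged. Normalizing the response only rescales time. ∎

## 5. Conclusion

Stopping the homotopy method at $k$ variables lowers its worst-case complexity from $(3^p+1)/2$ segments to $\Theta(p^{k-1})$, and no further. Before it stops, the path may try every model with fewer than $k$ variables. Normalizing the columns changes this order of growth only for $k\le3$.

Our count is exact for the positive Lasso. For the Lasso itself, the two bounds differ by a factor of about $2^{k-2}$, and the leading constant remains open for $k\ge3$. The examples also rely on widely separated scales, and we have not determined the numerical precision they require.

## References

- Donoho, D. L. and Tsaig, Y. Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. *IEEE Transactions on Information Theory*, 2008.
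- Dragović, V. and Gajić, B. Complexity of Lasso with normalized data, geometry and combinatorics. arXiv:2407.08058, 2024.
- Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. Least angle regression. *Annals of Statistics*, 2004.
- Gärtner, B., Jaggi, M., and Maria, C. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 2012.
- Gregor, P. and Mütze, T. Trimming and gluing Gray codes. *Theoretical Computer Science*, 2018.
- Li, Y. and Singer, Y. The well tempered Lasso. arXiv:1806.03190, 2018.
- Mairal, J. and Yu, B. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
- McMullen, P. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.
- Osborne, M., Presnell, B., and Turlach, B. A new approach to variable selection in least squares problems. *IMA Journal of Numerical Analysis*, 2000.
- Schmelzer, T. and Hastie, T. The critical line algorithm and the constrained LASSO: one curve, two literatures. arXiv:2609.25704, 2026.
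- Sepehri, A. and Harris, N. The accessible Lasso models. arXiv:1501.02559, 2015.
- Sharma, D. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.
- Tibshirani, R. Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society, Series B*, 1996.
- Xie, X. and Seung, H. S. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 2003.
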